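\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assup}[theorem]{Assumptions}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Sol}{\Delta(\mathcal{T};g)}
\newcommand{\prox}{\operatorname{prox}}

\title[A short proof for a proximal and contraction method]
{A Short Convergence Proof and the Exact Parameter Range for a Proximal and Contraction Method with Relaxed Inertial and Correction Terms}
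\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mixed variational inequalities; weak convergence; proximal and contraction method; inertia; correction terms}

\begin{document}

\begin{abstract}
We give a short proof of weak convergence for the proximal and contraction method of Nwakpa, Ofem, Okorie, Izuchukwu and Okeke for monotone mixed variational inequalities in a real Hilbert space. The proof shows that a single sum of two squares decreases. Their convergence theorem is false as printed for some of the parameters it allows, as we show by an exact example in the plane. Our proof establishes it for every choice of parameters for which it is true, under weaker assumptions on the operator. With inertia $\alpha$, correction parameter $\delta$ and relaxation parameters $\theta,\gamma$, the method converges for all problems and starting points if and only if
$(1-\delta)\theta\gamma\le 2(1-\alpha)^2/(1-\alpha+2\alpha^2)$.
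\end{abstract}

\maketitle

\section{Introduction}

\noindent Mixed variational inequalities describe equilibria governed by an operator together with a possibly nonsmooth convex cost. They arise, for instance, in models of markets \cite{Konnov}. Let $\CC$ be a nonempty closed convex subset of a real Hilbert space $\HH$, let $\TT:\HH\to\HH$, and let $g:\CC\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The mixed variational inequality problem (MVIP) is to
\begin{equation}\label{MVI}
\text{find } p\in\operatorname{dom}g \ \text{ such that }\ \langle \TT p,z-p\rangle+g(z)-g(p)\ge0\quad\forall z\in\CC .
\end{equation}
Its solution set is written $\Sol$. The case $g=0$ is the classical variational inequality on $\CC$, and the case $\TT=0$ is the minimization of $g$.

\noindent For a monotone Lipschitz operator, the extragradient method \cite{Korpelevich} solves the classical problem with two projections onto $\CC$ per iteration. The projection and contraction method of He \cite{He} (see also Solodov and Tseng \cite{ST}) needs only one, followed by an explicit relaxed projection onto a half-space that contains the solutions. Dong \textit{et al.} \cite{Dong} added an inertial term to this method. For the proximal point method, Kim \cite{Kim} and Maing\'e \cite{Mainge} combined inertia with a correction term, and Izuchukwu \textit{et al.} used two correction terms (see \cite[(1.7)]{N}).

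\noindent Nwakpa \textit{et al.} \cite{N} brought these devices together in Algorithm \ref{ALG} below. It has an inertial parameter $\alpha$, a correction parameter $\delta$ and relaxation parameters $\theta,\gamma$. Their main result \cite[Theorem 3.8]{N} asserts weak convergence to a solution when \eqref{MVI} is solvable, $\TT$ is monotone, Lipschitz and sequentially weakly continuous, and, for some $\sigma>0$,
\begin{equation}\label{printed}
\begin{gathered}
0\le\alpha<\frac{\sigma}{1+\sigma},\qquad \delta>\frac{\alpha(1+\sigma)}{1+\alpha\sigma},\\
\delta>\frac{1+\alpha+\alpha^2+2\alpha\xi-\sqrt{(1+\alpha+\alpha^2)^2+4\alpha\xi}}{2\alpha\xi},
\qquad\text{where } \xi:=\frac{2}{\theta\gamma}-1 .
\end{gathered}
\end{equation}
This statement cannot be proved as printed: Example \ref{EXcounter} satisfies all its hypotheses and has $\|x_n\|\to\infty$. The correct condition turns out to be
\begin{equation}\label{sharp}
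\rho:=(1-\delta)\theta\gamma\ \le\ \rho^*(\alpha):=\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.
\end{equation}

\noindent The function $\rho^*$ is well known. The strict bound $\rho<\rho^*(\alpha)$ on a relaxation factor $\rho$ extends the condition $\alpha<1/3$ of Alvarez and Attouch \cite{AA}, and it appears for relaxed inertial proximal methods in \cite{AEGM,AC}. The works closest to ours are those of Alves, Geremia and Marcavillaca \cite[Theorem 2.3]{AGM} on inertial projections onto half-spaces, and of Maul\'en, Fierro and Peypouquet \cite[Theorems 4 and 6]{MFP} on inertial Krasnoselskii--Mann iterations. After the change of variables in Remark \ref{REMreduce}, their arguments can be applied to Algorithm \ref{ALG} when $\rho<\rho^*(\alpha)$. For iterates $s_n$ and a solution $p$, the proofs in \cite{AGM,MFP,N} all use a functional of the form
\begin{equation}\label{old}
\|s_n-p\|^2-\alpha\|s_{n-1}-p\|^2+K\|s_n-s_{n-1}\|^2 .
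\end{equation}
Because of the negative term, each needs a separate argument to bound it from below. This is a geometric recursion in \cite{AGM}, an argument by contradiction in \cite{MFP}, and Young's inequality with the extra parameter $\sigma$ in \cite{N}. In \cite{AGM,MFP}, a further summation argument for a second-order difference inequality is then used to show that $\|s_n-p\|$ converges.

\noindent We replace \eqref{old} by
\[
\|u_n-p\|^2+\|u_n-s_n\|^2,\qquad u_n:=s_n+\frac{\alpha}{1-\alpha}(s_n-s_{n-1}),
\]
and neither of these steps is needed. The point $u_n$ is a standard tool for momentum methods in convex minimization; see, for example, Ghadimi, Feyzmahdavian and Johansson \cite[proof of Theorem 1]{GFJ}. The contributions of this paper are:
\begin{itemize}
\item a proof of weak convergence that rests on one energy estimate, obtained by expanding two squares, and that does not use weak continuity of $\TT$;
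\item the inclusion, in the same proof, of the case $\rho=\rho^*(\alpha)$, which the convergence theorems of \cite{AGM,MFP} exclude;
\item a divergent example for every choice of parameters with $\rho>\rho^*(\alpha)$, so that no valid case of \cite[Theorem 3.8]{N} is left out.
\end{itemize}

\noindent Section \ref{pre} collects some classical facts. Section \ref{main} states the method and proves convergence. Section \ref{examples} contains the divergent examples and the comparison of \eqref{printed} with \eqref{sharp}. The convergence proof does not depend on that section.

\section{Preliminaries}\label{pre}

\noindent We extend $g$ by $+\infty$ outside $\CC$ and put $\DD:=\operatorname{dom}g\subset\CC$. Then $g$ is proper, convex and lower semicontinuous on $\HH$, and hence weakly lower semicontinuous.

\begin{definition}
The operator $\TT$ is \emph{$\beta$-Lipschitz} if $\|\TT x-\TT y\|\le\beta\|x-y\|$ for all $x,y\in\HH$. It is \emph{monotone on $\DD$} if $\langle\TT x-\TT y,x-y\rangle\ge0$ for all $x,y\in\DD$. For $\lambda>0$, $\prox_{\lambda g}(x)$ is the unique minimizer of $\lambda g+\frac12\|\cdot-x\|^2$.
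\end{definition}

\noindent The next two lemmas are the only results that we quote.

\begin{lemma}[{\cite[Proposition 12.26]{BC}}]\label{LMprox}
If $y=\prox_{\lambda g}(x)$, then $y\in\DD$ and $\lambda(g(y)-g(z))\le\langle x-y,y-z\rangle$ for all $z\in\DD$.
\end{lemma}

\begin{lemma}[Opial \cite{Opial}]\label{LMopial}
Let $S\subset\HH$ be nonempty. Suppose that $\|u_n-p\|$ converges for each $p\in S$, and that $S$ contains all weak sequential cluster points of $\{u_n\}$. Then $\{u_n\}$ has a weak limit in $S$.
\end{lemma}

\noindent For $z\in\DD$, define the weakly lower semicontinuous function
\[
\varphi_z(x):=\langle\TT z,x-z\rangle+g(x)-g(z).
\]
By definition, $p\in\Sol$ means that $p\in\DD$ and $\varphi_p\ge0$. We shall also use Minty's argument \cite{Minty} and a discrete form of the classical fact that a bounded function with small second derivative has small first derivative.

\begin{lemma}\label{LMminty}
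If $\TT$ is continuous and $\varphi_z(q)\le0$ for all $z\in\DD$, then $q\in\Sol$.
\end{lemma}
\begin{proof}
The hypothesis forces $q\in\DD$. For $z\in\DD$, $t\in(0,1)$ and $z_t:=q+t(z-q)$, convexity gives $0\le-\varphi_{z_t}(q)\le t\,[\langle\TT z_t,z-q\rangle+g(z)-g(q)]$. Divide by $t$ and let $t\to0$.
\end{proof}

\begin{lemma}\label{LMdiff}
Let $\{s_n\}$ be bounded and let $v_n:=s_n-s_{n-1}$. If $v_{n+1}-v_n\to0$, then $v_n\to0$.
\end{lemma}
\begin{proof}
For each fixed $k\ge1$ we have $s_{n+k}-s_n-kv_n=\sum_{j=1}^k(v_{n+j}-v_n)\to0$. Hence $\limsup_n\|v_n\|\le\frac2k\sup_n\|s_n\|$, and $k$ is arbitrary.
\end{proof}

\section{Main Results}\label{main}

\noindent We begin with the hypotheses on the problem and on the parameters.

\begin{assup}\label{ASproblem}\
\begin{enumerate}
\item[(A$_1$)] $\Sol\ne\emptyset$;
\item[(A$_2$)] $g$ is proper, convex and lower semicontinuous;
\item[(A$_3$)] $\TT$ is $\beta$-Lipschitz for some $\beta>0$, and monotone on $\DD$.
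\end{enumerate}
\end{assup}

\noindent These are all among the hypotheses of \cite{N}, where the Lipschitz inequality is likewise used on the whole of $\HH$.

\begin{assup}\label{ASparam}
The parameters $\alpha,\delta,\theta,\gamma$ satisfy \eqref{sharp}, that is, $\rho\le\rho^*(\alpha)$.
\end{assup}

\begin{algo}[{\cite[Algorithm 3.3]{N}}]\label{ALG}\
\begin{itemize}
\item[\textbf{1.}] Fix $\alpha\in[0,1)$, $\delta,\theta,\mu\in(0,1)$, $\gamma\in(0,2)$, $\lambda_0>0$, and points $x_0$, $x_{-1}$, $w_{-1}=w_{-2}$ of $\HH$. Repeat Steps 2--4 for $n=0,1,2,\dots$
\item[\textbf{2.}] Compute
\begin{align*}
w_n&=x_n+\alpha(x_n-x_{n-1})+\delta(1+\alpha)(w_{n-1}-x_n)-\alpha\delta(w_{n-2}-x_{n-1}),\\
y_n&=\prox_{\lambda_ng}(w_n-\lambda_n\TT w_n),\\
d_n&=w_n-y_n-\lambda_n(\TT w_n-\TT y_n),\\
z_n&=w_n-\gamma\tau_nd_n,
\end{align*}
where $\tau_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\neq0$, and $\tau_n=0$ otherwise.
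\item[\textbf{3.}] Put $\lambda_{n+1}=\min\Big\{\dfrac{\mu\|w_n-y_n\|}{\|\TT w_n-\TT y_n\|},\lambda_n\Big\}$ if $\TT w_n\ne\TT y_n$, and $\lambda_{n+1}=\lambda_n$ otherwise.
\item[\textbf{4.}] Put $x_{n+1}=(1-\theta)w_n+\theta z_n$.
\end{itemize}
\end{algo}

\begin{remark}\label{REMreduce}
As in \cite[proof of Lemma 3.7]{N}, let $s_n:=x_n+\delta(w_{n-1}-x_n)$ for $n\ge-1$. Put $v_n:=s_n-s_{n-1}$ and $e_n:=\tau_nd_n$. The first line of Step 2 says that $w_n=(1+\alpha)s_n-\alpha s_{n-1}$, and by definition $s_{n+1}=(1-\delta)x_{n+1}+\delta w_n$. Therefore
\begin{equation}\label{reduced}
w_n=s_n+\alpha v_n,\qquad x_{n+1}=w_n-\theta\gamma e_n,\qquad s_{n+1}=w_n-\rho e_n .
\end{equation}
So $\{s_n\}$ follows an ordinary inertial method, in which $\delta$, $\theta$ and $\gamma$ act only through the factor $\rho$.
\end{remark}

\noindent The first lemma is the usual half-space property of contraction methods \cite{He,ST}. It contains everything that we need to know about $\TT$, $g$ and the stepsizes.

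\begin{lemma}\label{LMstep}
Let Assumptions \ref{ASproblem} hold.
\begin{enumerate}
\item[(a)] There is an index $N$ such that
\begin{equation}\label{cut}
\langle e_n,w_n-p\rangle\ge\|e_n\|^2\qquad\forall n\ge N,\ \forall p\in\Sol .
\end{equation}
\item[(b)] If $e_n\to0$, then every weak sequential cluster point of $\{w_n\}$ lies in $\Sol$.
\end{enumerate}
\end{lemma}
\begin{proof}
The stepsizes are nonincreasing and bounded below by $\min\{\lambda_0,\mu/\beta\}>0$, so $\lambda_n/\lambda_{n+1}\to1$. Fix $\nu\in(\mu,1)$ and write $r_n:=w_n-y_n$. By Step 3, there is $N$ such that
\[
\|d_n-r_n\|=\lambda_n\|\TT w_n-\TT y_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|r_n\|\le\nu\|r_n\|\qquad\forall n\ge N.
\]
Squaring gives $\|d_n\|^2\le2\langle r_n,d_n\rangle$, so $\tau_n\ge\frac12$ unless $d_n=0$. With the triangle inequality, this yields
\begin{equation}\label{residual}
\tau_n\ge0,\qquad(1-\nu)\|r_n\|\le\|d_n\|\le2\|e_n\|\qquad\forall n\ge N.
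\end{equation}
For $z\in\DD$, Lemma \ref{LMprox} gives $\lambda_n(g(y_n)-g(z))\le\langle d_n-\lambda_n\TT y_n,y_n-z\rangle$. By monotonicity we may replace $\TT y_n$ by $\TT z$, and so
\begin{equation}\label{gap}
\lambda_n\varphi_z(y_n)\le\langle d_n,y_n-z\rangle\qquad\forall z\in\DD .
\end{equation}

(a) Take $z=p$. Since $\varphi_p\ge0$, we get $\langle d_n,w_n-p\rangle\ge\langle d_n,r_n\rangle=\tau_n\|d_n\|^2$. Multiply by $\tau_n\ge0$.

(b) By \eqref{residual}, $d_n\to0$ and $r_n\to0$. If $w_{n_k}\rightharpoonup q$, then $y_{n_k}\rightharpoonup q$, and \eqref{gap} gives $\varphi_z(q)\le\liminf_k\varphi_z(y_{n_k})\le0$ for all $z\in\DD$. Apply Lemma \ref{LMminty}.
\end{proof}

\noindent For the energy estimate, set
\[
u_n:=s_n+\frac{\alpha}{1-\alpha}v_n,\qquad a_n:=-\frac{\rho}{1-\alpha}e_n,\qquad c:=\frac{\alpha^2}{1-\alpha},\qquad \eta:=\frac{2(1-\alpha)}{\rho}-1-2c .
\]
Since $1+2c=2(1-\alpha)/\rho^*(\alpha)$, condition \eqref{sharp} says exactly that $\eta\ge0$. From \eqref{reduced} we read off
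\begin{equation}\label{uv}
v_{n+1}=\alpha v_n+(1-\alpha)a_n,\qquad u_{n+1}-u_n=\frac{v_{n+1}-\alpha v_n}{1-\alpha}=a_n,\qquad u_n=w_n+cv_n .
\end{equation}

\begin{lemma}\label{LMenergy}
Let Assumptions \ref{ASproblem} hold, let $p\in\Sol$, and put $E_n:=\|u_n-p\|^2+\|u_n-s_n\|^2$. Then
\begin{equation}\label{energy}
E_{n+1}\le E_n-\eta\|a_n\|^2-c(1+\alpha)\|a_n-v_n\|^2\qquad\forall n\ge N.
\end{equation}
Equality holds at every $n\ge0$ for which $\langle e_n,w_n-p\rangle=\|e_n\|^2$.
\end{lemma}
\begin{proof}
Note that $\|u_n-s_n\|^2=\frac{c}{1-\alpha}\|v_n\|^2$. Expanding the two squares by means of \eqref{uv}, we obtain
\begin{align*}
\|u_{n+1}-p\|^2-\|u_n-p\|^2&=2\langle a_n,w_n-p\rangle+\|a_n\|^2+c\big(\|a_n\|^2+\|v_n\|^2-\|a_n-v_n\|^2\big),\\
\tfrac{c}{1-\alpha}\big(\|v_{n+1}\|^2-\|v_n\|^2\big)&=c\big(\|a_n\|^2-\|v_n\|^2-\alpha\|a_n-v_n\|^2\big).
\end{align*}
Add these identities and use \eqref{cut}, which is equivalent to $\langle a_n,w_n-p\rangle\le-\frac{1-\alpha}{\rho}\|a_n\|^2$.
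\end{proof}

\begin{theorem}\label{THM}
Under Assumptions \ref{ASproblem} and \ref{ASparam}, the sequence $\{x_n\}$ of Algorithm \ref{ALG} converges weakly to a solution of \eqref{MVI}.
\end{theorem}
\begin{proof}
Let $p\in\Sol$. Since $E_n\ge0$ and $\eta\ge0$, inequality \eqref{energy} shows that $\{E_n\}$ converges and that both subtracted terms tend to $0$. Also $\{s_n\}$ is bounded, because $\|s_n-p\|^2\le2E_n$.

If $\alpha=0$, then $\eta=2/\rho-1>0$, so $v_{n+1}=a_n\to0$. If $\alpha>0$, then $c>0$, so $v_{n+1}-v_n=(1-\alpha)(a_n-v_n)\to0$ and Lemma \ref{LMdiff} applies. In both cases $v_n\to0$. Hence $u_n-s_n$, $u_n-w_n$ and $e_n=(\alpha v_n-v_{n+1})/\rho$ all tend to $0$.

It follows that $\|u_n-p\|^2=E_n-\|u_n-s_n\|^2$ converges for every $p\in\Sol$. By Lemma \ref{LMstep}(b), all weak sequential cluster points of $\{u_n\}$ lie in $\Sol$. Lemma \ref{LMopial} now gives $u_n\rightharpoonup q$ for some $q\in\Sol$, and therefore $x_{n+1}=w_n-\theta\gamma e_n\rightharpoonup q$.
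\end{proof}

\section{Numerical Examples}\label{examples}

\noindent In this section we run Algorithm \ref{ALG} on a rotation of the plane, the standard test problem for monotone operator methods. The iterates are found in closed form, so no floating-point computation is involved.

\begin{example}\label{EXrot}
Fix any parameters as in Step 1 and any $t\in(0,\mu]$. Let $\HH=\CC=\mathbb{C}\cong\mathbb{R}^2$ with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$, and let $g=0$ and $\TT x=i(t/\lambda_0)x$. Then $\TT$ is monotone, Lipschitz and weakly continuous, and $\Sol=\{0\}$. Thus both Assumptions \ref{ASproblem} and \cite[Assumptions 3.1]{N} hold.

Since $t\le\mu$, Step 3 keeps $\lambda_n=\lambda_0$. Step 2 gives $w_n-y_n=itw_n$ and $d_n=(1-it)itw_n$, so that
\begin{equation}\label{rot}
e_n=\frac{it}{1+it}\,w_n,\qquad\langle e_n,w_n\rangle=|e_n|^2,\qquad s_{n+1}=m_tw_n,\quad m_t:=\frac{1+i(1-\rho)t}{1+it}.
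\end{equation}
Let $\zeta\ne0$ be a root of
\begin{equation}\label{char}
\zeta^2=m_t\big((1+\alpha)\zeta-\alpha\big),
\end{equation}
and start from $w_{-1}=w_{-2}=0$, $x_0=1/(1-\delta)$, $x_{-1}=x_0/\zeta$. Then $s_{-1}=\zeta^{-1}$ and $s_0=1$, so $s_n=\zeta^n$ for all $n$ by induction. By \eqref{reduced},
\begin{equation}\label{closed}
x_n=\frac{1+i(1-\theta\gamma)t}{1+i(1-\rho)t}\;\zeta^n\qquad\forall n\ge1 .
\end{equation}
\end{example}

\begin{proposition}\label{PRsharp}
Take any parameters as in Step 1 with $\rho>\rho^*(\alpha)$. For all small $t>0$, equation \eqref{char} has a root with $|\zeta|>1$. For this root, $|x_n|\to\infty$ in Example \ref{EXrot}.
\end{proposition}
\begin{proof}
At $t=0$ the roots of \eqref{char} are $1$ and $\alpha$, so there is a root $\zeta=\zeta_t$ that tends to $1$ as $t\to0$. Take $p=0$. From $s_n=\zeta^n$ we get $E_1=|\zeta|^2E_0$ and $v_1=\zeta v_0$. By \eqref{uv}, the latter gives $a_0-v_0=\frac{\zeta-1}{\zeta-\alpha}a_0$. Moreover $a_0\ne0$, since $w_0=\zeta/m_t\ne0$. By \eqref{rot}, equality holds in \eqref{energy}, and hence
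\[
(|\zeta|^2-1)E_0=\Big(-\eta-c(1+\alpha)\Big|\frac{\zeta-1}{\zeta-\alpha}\Big|^2\Big)|a_0|^2 .
\]
As $\eta<0$, the right-hand side is positive for small $t$. So $|\zeta|>1$, and \eqref{closed} completes the proof.
\end{proof}

\begin{example}\label{EXcounter}
In Example \ref{EXrot}, choose
\[
\alpha=\tfrac34,\quad\delta=\tfrac{25}{27},\quad\theta=\tfrac{30}{31},\quad\gamma=\tfrac{31}{16},\quad\mu=\tfrac12,\quad\lambda_0=t=\tfrac{18}{71}.
\]
Then $\TT x=ix$, $\xi=\frac1{15}$ and $\rho=\frac5{36}>\frac1{11}=\rho^*(\alpha)$. The conditions \eqref{printed} hold with $\sigma=\frac{31}{10}$, because
\[
\tfrac34<\tfrac{31}{41},\qquad\tfrac{123}{133}<\tfrac{25}{27},\qquad
10\Big(\tfrac{37}{16}+\tfrac1{10}-\sqrt{\big(\tfrac{37}{16}\big)^2+\tfrac15}\,\Big)<\tfrac58<\tfrac{25}{27}.
\]
(The square root exceeds $\frac{47}{20}$.) Here $m_t=\frac{142+31i}{142+36i}$, and $\zeta=1-\frac i8$ solves \eqref{char}, since
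\[
(63-16i)(71+18i)=4761-2i=(142+31i)(32-7i).
\]
By \eqref{closed}, for $n\ge1$,
\[
x_n=\frac{284-63i}{284+62i}\Big(1-\frac i8\Big)^n,\qquad\text{so}\qquad|x_n|>\Big(\frac{65}{64}\Big)^{n/2}\longrightarrow\infty .
\]
This contradicts \cite[Theorem 3.8]{N} as printed.
\end{example}

\begin{remark}\label{REMcompare}\
\begin{enumerate}
\item The discrepancy comes from an algebraic slip in the proof of \cite[Lemma 3.7]{N}. Just after (3.26) there, the inequality
$\alpha\xi(1-\delta)^2+\alpha(1+\alpha)(1-\delta)-\delta<0$
is treated as equivalent to one whose left-hand side is larger by $2\alpha\delta$.
\item That step is meant to establish the inequality
\[
\frac{\alpha(1+\alpha)}{1-\delta}+\alpha\xi(1-\alpha)-\frac{\delta(1-\alpha)^2}{(1-\delta)^2}<0,
\]
on which the rest of the proof in \cite{N} depends. This inequality implies $\frac{\delta}{1-\delta}>\frac{\alpha(1+\alpha)}{(1-\alpha)^2}$, that is, $2(1-\delta)<\rho^*(\alpha)$. Since $\theta\gamma<2$, it is more restrictive than \eqref{sharp}.
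\item The first line of \eqref{printed} gives $\sigma>\frac{\alpha}{1-\alpha}$ and
\[
1-\delta<\frac{1-\alpha}{1+\alpha\sigma}\le\frac{(1-\alpha)^2}{1-\alpha+\alpha^2}\le\rho^*(\alpha).
\]
Hence Theorem \ref{THM} contains the printed statement whenever $\theta\gamma\le1$. The parameters used in the experiments of \cite{N} are of this kind: they have $\rho=0.06$ and $\rho^*(\alpha)=0.5$.
\end{enumerate}
\end{remark}

\section{Conclusion}

\noindent After a change of variables, the two correction terms of Algorithm \ref{ALG} only rescale its relaxation factor. Weak convergence then follows from the decrease of $\|u_n-p\|^2+\|u_n-s_n\|^2$ and Opial's lemma. By Theorem \ref{THM} and Proposition \ref{PRsharp}, a choice of parameters gives weak convergence for all solvable monotone Lipschitz MVIPs and all starting points if and only if it satisfies \eqref{sharp}. Thus \cite[Theorem 3.8]{N} holds, without weak continuity of $\TT$, once \eqref{printed} is replaced by \eqref{sharp}, and it fails for every other choice of parameters.

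\end{document}
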